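# The Long Way Down: How Far Gradient Descent Can Be from Monotone in Its Best Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Guo and Fattahi observed that gradient descent (GD) often looks monotone in a well-chosen orthonormal function basis. We ask how much the choice of basis can achieve, and answer the question for symmetric matrix factorization. We score a basis by the $\ell_2$-norm of the total variations of all its coefficients. For a target with distinct nonzero eigenvalues $\sigma_1>\dots>\sigma_r$, a monotone path from zero scores $(\sum_k\sigma_k^2)^{1/2}$. We prove that the score of the best basis, in the worst case over small initial points, is $\Theta((\sum_k k^2\sigma_k^2)^{1/2})$. The lower bound covers bases chosen after training. The upper bound allows a constant step-size, needs no eigengap, and extends to every initial point. We also determine the worst-case length of the trajectory: $\Theta(\sum_k k\sigma_k)$ in function space and $\Theta(\sum_k k\sqrt{\sigma_k})$ in parameter space. To our knowledge, earlier length bounds valid for all initial points were non-explicit or exponential in the dimension.

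## 1 Introduction

A trajectory that oscillates in one coordinate system may be monotone in another. Ma, Guo and Fattahi (2022) turned this observation into a method: expand the model in an orthonormal function basis and follow the coefficients. They analyzed such bases for matrix and tensor factorization from suitable small initial points. For deep networks they found one experimentally, computing it after training. But how much can a basis do? If we may inspect the whole trajectory and then select any orthonormal basis, how close to monotone can we make it?

We answer this up to an absolute constant for symmetric matrix factorization (SMF). A lower bound must defeat all bases at once. An upper bound must add up every movement of every coefficient, diagonal or not, over infinite time. The loss is of little help, since it controls only the sum of *squared* steps. When two eigenvalues nearly coincide, GD can travel a constant distance while the loss barely changes. This can take arbitrarily long, so a finite-horizon comparison with gradient flow does not help either.

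**Motivating example:** Take the target $\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$. From some arbitrarily small initial points, the learned matrix passes near
$$0\ \to\ \operatorname{diag}(0,\sigma_2)\ \to\ \operatorname{diag}(\sigma_1,0)\ \to\ \operatorname{diag}(\sigma_1,\sigma_2).$$
The first two displacements have inner product $-\sigma_2^2$. If all coefficients were monotone in some orthonormal basis, any two displacements would have a nonnegative inner product. So no basis removes this detour.

### 1.1 Main Contributions

- **Sharp variation in the best basis:** We determine the worst-case variation as a function of the target's spectrum. In this worst case, the best basis chosen with hindsight improves on the target's eigenbasis by at most a constant factor.
- **Sharp path length:** We determine the worst-case length of GD in function space and in parameter space. Both are quadratic in the rank for well-conditioned targets.
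- **A gap-free analysis of discrete GD:** The upper bounds hold for every width and initial point. The step-size need not shrink with the dimension, the condition number or the eigengaps.

## 2 General Framework: Variation in a Basis

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Let $f_0,f_1,\dots\in L^2(\mathcal D)$ be the models produced by an algorithm. A *basis* is an orthonormal family $\phi=\{\phi_i\}$ whose closed span contains them. It may depend on the whole trajectory. The coefficients are $\beta_i(t)=\langle f_t,\phi_i\rangle$.

**Definition 1 (Variation in a basis).**
$$\operatorname{TV}(\phi)=\Big(\sum_i\Big(\sum_{t\ge0}|\beta_i(t+1)-\beta_i(t)|\Big)^2\Big)^{1/2}.$$

If $f_t\to f_\infty$, then $\operatorname{TV}(\phi)\ge\|f_\infty-f_0\|_{L^2(\mathcal D)}$, with equality exactly when every coefficient is monotone. Equality holds, for instance, in the kernel regression example of Ma et al. (2022). The following proposition quantifies the obstruction in the motivating example.

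**Proposition 1 (A lower bound for every basis).** Let $t_0<\dots<t_n$ and $\Delta_l=f_{t_l}-f_{t_{l-1}}$. Every basis satisfies
$$\operatorname{TV}(\phi)^2\ge\sum_{l,l'}|\langle\Delta_l,\Delta_{l'}\rangle|.$$

## 3 Symmetric Matrix Factorization

The model is $f_U(X)=\langle UU^\top,X\rangle$, where $U\in\mathbb R^{d\times r'}$ and $X$ has independent centered entries of unit variance. The $L^2(\mathcal D)$ inner product of two models is then the Frobenius inner product of their matrices. The target $M\succeq0$ has rank $r$, eigenvalues $\sigma_1\ge\dots\ge\sigma_d$ and orthonormal eigenvectors $z_1,\dots,z_d$. GD on $\mathcal L(U)=\frac14\|UU^\top-M\|_F^2$ is
$$U_{t+1}=U_t+\eta(M-W_t)U_t,\qquad W_t=U_tU_t^\top .$$
The *eigenbasis* $\phi^{\rm eig}$ consists of the functions $\langle z_iz_j^\top,X\rangle$. It is the basis used by Ma et al. (2022).

**Theorem 1 (Upper bounds from every initial point).** Let $M\succeq0$, $r'$ and $U_0$ be arbitrary, and set $\bar\sigma_k=\sigma_k+\|U_0\|^2$. If $\eta>0$ and $\eta\bar\sigma_1\le1/32$, then
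$$\operatorname{TV}(\phi^{\rm eig})\lesssim\Big(\sum_{k=1}^dk^2\bar\sigma_k^2\Big)^{1/2},$$
$$\sum_{t\ge0}\|W_{t+1}-W_t\|_F\lesssim\sum_{k=1}^dk\bar\sigma_k,\qquad \sum_{t\ge0}\|U_{t+1}-U_t\|_F\lesssim\sum_{k=1}^dk\sqrt{\bar\sigma_k}.$$

Letting $\eta\to0$ gives the same bounds for gradient flow. The last bound also gives the gap-free rate $\min_{t<\tau}\|\nabla\mathcal L(U_t)\|_F\lesssim(\eta\tau)^{-1}\sum_kk\sqrt{\bar\sigma_k}$. For small initial points, all three bounds are attained.

**Theorem 2 (Lower bounds for every basis).** Suppose that $\sigma_1>\dots>\sigma_r>0$, $r'\ge r$ and $0<\eta\sigma_1\le1/32$. For every $\epsilon\in(0,1)$ there is a nonempty open set of initial points with $\|U_0\|<\epsilon$ on which
$$\inf_\phi\operatorname{TV}(\phi)\ge(1-\epsilon)\Big(\sum_{k=1}^r(2k-1)^2\sigma_k^2\Big)^{1/2},$$
$$\sum_{t\ge0}\|W_{t+1}-W_t\|_F\ge(1-\epsilon)\sum_{k=1}^rk\sigma_k,\qquad \sum_{t\ge0}\|U_{t+1}-U_t\|_F\ge(1-\epsilon)\sum_{k=1}^rk\sqrt{\sigma_k}.$$

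Together, the two theorems answer our question.

**Corollary 1.** Under the conditions of Theorem 2, with $\eta\sigma_1<1/32$,
$$\lim_{\epsilon\to0}\ \sup_{\|U_0\|\le\epsilon}\ \inf_\phi\ \frac{\operatorname{TV}(\phi)}{\|M\|_F}\ \asymp\ \Big(\frac{\sum_kk^2\sigma_k^2}{\sum_k\sigma_k^2}\Big)^{1/2}.$$
The same holds with $\phi^{\rm eig}$ in place of the infimum.

A monotone path from $0$ to $M$ has ratio $1$. If $\sigma_1\lesssim\sigma_r$, the worst-case ratio has order $r$. If $\sigma_k=k^{-a}$ with $a>0$, it stays bounded as $r\to\infty$ exactly when $a>3/2$.

**What do these results say about monotonicity?** The initial points in Theorem 2 are adversarial. They do not contradict the analysis of Ma et al. (2022), which uses a Gaussian initial point. They show that a small initial point and a good basis are not enough: near-monotonicity also depends on the direction of the initial point or on the decay of the spectrum. We do not claim that the dependence on $\|U_0\|$ in Theorem 1 is optimal, or that the eigenbasis is nearly optimal for each individual trajectory.

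**Why does no eigengap appear?** We view GD as the motion of a $d$-dimensional subspace of $\mathbb R^{2d}$, up to errors whose total size is controlled by $\sum_k\bar\sigma_k$. For each $k$, a bounded potential pays for motion between the first $k$ coordinates and the rest. It pays for distance rather than squared distance. Three such potentials control the entire block of coefficients between two separated clusters of eigenvalues, whatever their scale. Finally, linearly many blocks cover all pairs of eigenvalues.

## References

- G. Ben Arous, M. A. Erdogdu, N. M. Vural and D. Wu (2025). Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688.
- P. B. Callahan and S. R. Kosaraju (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42.
- H. Chen, X. Chen, M. Elmasri and Q. Sun (2023). Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206.
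- D. D'Acunto and K. Kurdyka (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127.
- C. Gupta, S. Balakrishnan and A. Ramdas (2021). Path length bounds for gradient descent and flow. *JMLR* 22.
- J. Jin, Z. Li, K. Lyu, S. S. Du and J. D. Lee (2023). Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. *ICML*.
- C. Josz (2023). Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
- J. C. Lagarias (1991). Monotonicity properties of the Toda flow, the QR-flow, and subspace iteration. *SIAM J. Matrix Anal. Appl.* 12.
- J. Ma, L. Guo and S. Fattahi (2022). Behind the scenes of gradient descent: A trajectory analysis via basis function decomposition. arXiv:2210.00346.
- J. Palis and W. de Melo (1982). *Geometric Theory of Dynamical Systems*. Springer.
- M. A. Shayman (1986). Phase portrait of the matrix Riccati equation. *SIAM J. Control Optim.* 24.
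- D. Stöger and M. Soltanolkotabi (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- W.-Y. Yan, U. Helmke and J. B. Moore (1994). Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks* 5.

## Appendix A. Related Work

**GD for matrix factorization.** Stöger and Soltanolkotabi (2021), Ma et al. (2022) and Jin et al. (2023) describe trajectories from small random initial points. Chen et al. (2023) allow large initial points, with a step-size proportional to the square of the smallest eigengap. Ben Arous et al. (2025) note that the related Riccati dynamics can be non-monotone in time, and instead use monotonicity in the initial condition. These works study convergence and the order of learning, rather than total variation or optimization over bases.

**Length of gradient trajectories.** The closest general result is due to Josz (2023, Theorem 1). It implies that GD on SMF has uniformly bounded length over any bounded set of initial points, but specifies neither the bound nor the admissible step-size. D'Acunto and Kurdyka (2021) give explicit bounds for gradient flows of polynomials, exponential in the number of variables. Gupta et al. (2021) give bounds under conditions such as convexity or linear convergence, which exclude the saddles of SMF.

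**Dynamics of subspaces.** It is classical that Riccati and Oja flows can be studied as motions of subspaces, and their phase portraits are known (Shayman, 1986; Yan et al., 1994). That picture suggests our lift and the chain of saddles in Appendix D. Our potentials are built from principal angles, in the spirit of the monotone spectral quantities of Lagarias (1991). The covering by separated clusters is borrowed from Callahan and Kosaraju (1995).

## Appendix B. Proof for General Framework

*Proof of Proposition 1.* By the triangle inequality and Parseval's identity,
$$\operatorname{TV}(\phi)^2\ge\sum_i\Big(\sum_l|\langle\Delta_l,\phi_i\rangle|\Big)^2=\sum_{l,l'}\sum_i|\langle\Delta_l,\phi_i\rangle\langle\Delta_{l'},\phi_i\rangle|\ge\sum_{l,l'}|\langle\Delta_l,\Delta_{l'}\rangle|.\qquad\square$$

## Appendix C. Proofs for the Upper Bounds

### C.1 Initialization

Let $\alpha=\|U_0\|^2$, which we may assume positive. We make three reductions.

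- After rotating and rescaling, $M$ is diagonal, $\bar\sigma_1=1$ and $\eta\le1/32$.
- We may take $r'=d$. Write $U_0=W_0^{1/2}Q$ with $\|Q\|\le1$. The run $U_t'$ started at $W_0^{1/2}$ has the same $W_t$, and $U_t=U_t'Q$.
- We may assume that the $\sigma_k$ are distinct. It suffices to bound sums over finitely many steps, and these are continuous in $M$ and $\eta$.

Put $S=\sum_k\bar\sigma_k\ge\max(1,d\alpha)$. We normalize GD by the diagonal trajectory that starts at $M+\alpha I$. For $x\in[\alpha,1]$, define
$$m_0(x)=x,\qquad h_t(x)=m_t(x)-(x-\alpha),\qquad m_{t+1}=m_t(1-\eta h_t)^2,$$
and let $\bar h_t=h_t(\alpha)=m_t(\alpha)$.

**Lemma 1.** We have $0<m_t(x)\le x$, $\ \frac13\le m_t'(x)\le1$ and $0\le h_t(x)\le\bar h_t$. Moreover,
$$\sum_t\eta m_th_t\le\alpha,\qquad\sum_t\eta\bar h_t^2\le\alpha,\qquad\sum_t\eta h_t\sqrt{m_t}\le\sqrt\alpha.$$

*Proof.* With $\sigma=x-\alpha$, the map $y\mapsto y(1-\eta(y-\sigma))^2$ is increasing on $[0,1]$ and fixes $\sigma$. So $m_t$ is positive, nonincreasing in $t$, and at least $\sigma$.

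Put $z=\eta h_t\le\eta m_t$ and $g=m_t'$. Then
$$m_{t+1}'=(1-z)\big[g(1-z)+2\eta m_t(1-g)\big].$$
This expression increases with $g$. At $g=1$ it is at most $1$, and at $g=\frac13$ it is at least $\frac13(1-z)(1+3z)\ge\frac13$. The derivative bound follows by induction, and it shows that $h_t$ is nonincreasing in $x$.

The sums telescope, because $m_t-m_{t+1}\ge\eta m_th_t$ and $\sqrt{m_t}-\sqrt{m_{t+1}}=\eta h_t\sqrt{m_t}$. The second sum is the first at $x=\alpha$. $\square$

### C.2 One-step Dynamics

We often drop $t$ and mark time $t+1$ by a subscript $+$. Define the $2d\times2d$ matrices
$$\Lambda=\operatorname{diag}(m_t(\bar\sigma_1),\dots,m_t(\bar\sigma_d),0,\dots,0),\qquad H=\operatorname{diag}(h_t(\bar\sigma_1),\dots,h_t(\bar\sigma_d),0,\dots,0).$$
The entries of $\Lambda$ are ordered: $1\ge\lambda_1\ge\dots\ge\lambda_{2d}=0$.

Let $G=U^\top U$, and define $V_t\in\mathbb R^{2d\times d}$ as follows. Its upper half is $\operatorname{diag}(\lambda_1,\dots,\lambda_d)^{-1/2}U_t$. At time $0$ this is a contraction, so we can choose the lower half to make $V_0^\top V_0=I$. At each step, the lower half is multiplied on the right by $I-\eta G$.

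Pad $U$, $W$ and $M$ with zeros, so that $U=\Lambda^{1/2}V$, $M=\Lambda-H$ and $G=V^\top\Lambda V$. Set
$$\Xi=\Lambda V-VG=(I-VV^\top)\Lambda V,\qquad E=(I-\eta H)^{-1}-I,\qquad\delta=\eta^2\big(\|\Xi\|_F^2+d\bar h^2\big).$$
The GD update becomes
$$U_+-U=\eta\Lambda^{1/2}(\Xi-HV),\qquad V_+=V+\eta(I+E)\Xi.\tag{1}$$
Here $0\preceq E\preceq2\eta\bar hI$ and $E$ has rank at most $d$, so $\|\eta E\Xi\|_*\le\delta$.

Write $N=V^\top V$ and $B=N-I$, and note that $V^\top\Xi=-BG$. The next lemma shows that the columns of $V$ stay nearly orthonormal and that the errors $\delta_t$ are summable.

**Lemma 2.** There are matrices $A_t\succeq0$ with $-A_t\preceq B_t\preceq A_t\preceq\frac12I$ and
$$\sum_t\delta_t\lesssim S,\qquad\sum_t\eta\operatorname{tr}(G_tA_t)\lesssim S.$$

*Proof.* By (1),
$$B_+=(I-\eta G)B(I-\eta G)-\eta^2GBG+\Sigma,$$
where $\Sigma=\eta(V^\top E\Xi+\Xi^\top EV)+\eta^2\Xi^\top(I+E)^2\Xi$. Define $A_0=0$ and
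$$A_+=(I-\eta G)A(I-\eta G)+\eta^2GAG+8\eta^2(\Xi^\top\Xi+\bar h^2I).$$
We show by induction that $\pm B_t\preceq A_t\preceq a_tI$, where $a_t=8\eta+8\eta^2\sum_{t'<t}\bar h_{t'}^2\le16\eta\le\frac12$.

The hypothesis gives $\|V\|^2\le2$, $\|G\|\le2$ and $\Xi^\top\Xi\preceq V^\top\Lambda^2V\preceq G$. Hence
$$\pm\Sigma\preceq V^\top E^2V+3\eta^2\Xi^\top\Xi\preceq8\eta^2(\Xi^\top\Xi+\bar h^2I),$$
so $\pm B_+\preceq A_+$. Since $2\eta^2G^2\preceq\eta G$, we also have
$$A_+\preceq a_t(I-\eta G)+8\eta^2G+8\eta^2\bar h^2I\preceq a_{t+1}I.$$

For the sums, fix $\tau$ and let $\mathcal E=\sum_{t<\tau}\delta_t$. The recursion gives $\operatorname{tr}A_+\le\operatorname{tr}A-\eta\operatorname{tr}(GA)+8\delta$. Therefore $\sum_{t<\tau}\eta\operatorname{tr}(GA)\le8\mathcal E$.

Next, (1) and $\Lambda V=\Xi+VG$ give
$$\begin{aligned}\tfrac12\big(\|U_+\|_F^2-\|U\|_F^2\big)&\ge\eta\big(\|\Xi\|_F^2-\operatorname{tr}(GBG)-\operatorname{tr}(V^\top\Lambda HV)\big)\\&\ge\eta\|\Xi\|_F^2-2\eta\operatorname{tr}(GA)-2\eta\operatorname{tr}(\Lambda H).\end{aligned}$$
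Sum over $t<\tau$, using $\|U_\tau\|_F^2\le2S$ and Lemma 1. This yields $\sum_{t<\tau}\eta\|\Xi\|_F^2\le3S+16\mathcal E$. Thus $\mathcal E\le4\eta S+16\eta\mathcal E$, and so $\mathcal E\le8\eta S$. $\square$

We now pass to the column space of $V$. Define
$$O=VN^{-1/2},\qquad\Pi=OO^\top,\qquad\Theta=(I-\Pi)\Lambda O,\qquad F=\Lambda\Pi+\Pi\Lambda-2\Pi\Lambda\Pi.$$
Then $O^\top O=I$, $O^\top\Theta=0$ and $\Theta=FO$.

**Lemma 3.**

(a) We have $\eta^2\|\Theta\|_F^2\le2\delta$. The range of $\Pi_+$ has an orthonormal frame $\widetilde O$ with $\|\widetilde O-O-\eta\Theta\|_*\lesssim\delta$.

(b) We have $W_+-W=\eta\Lambda^{1/2}F\Lambda^{1/2}-\eta(HW+WH)+R_t$, where $\sum_t\|R_t\|_F\lesssim S$.

(c) We have $\sum_t\|U_+-U\|_F\lesssim\sum_t\eta\|\Lambda^{1/2}F\|_F+S+d\sqrt\alpha$.

*Proof.* (a) With $K=O^\top\Lambda O$, we have $G=N^{1/2}KN^{1/2}$ and therefore
$$\Xi N^{-1/2}=\Theta-OBK.\tag{2}$$
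The two terms are orthogonal, so $\|\Theta\|_F^2+\|BK\|_F^2\le2\|\Xi\|_F^2$.

Let $T=(I-\eta BK)^{-1}$, so that $\|T\|\le2$. By (1) and (2),
$$O':=V_+N^{-1/2}T=O+\eta\Theta+R',\qquad R'=\eta^2\Theta BKT+\eta E\Xi N^{-1/2}T.$$
Here $\|R'\|_*\lesssim\delta$ and $\|R'\|\lesssim1$. Since $O^\top\Theta=0$, it follows that $\|O'^\top O'-I\|_*\lesssim\delta$. Let $\widetilde O$ be the polar factor of $O'$. In terms of the singular values $s_j$ of $O'$,
$$\|\widetilde O-O'\|_*=\sum_j|s_j-1|\le\sum_j|s_j^2-1|\lesssim\delta.$$

(b) Let $\widetilde W=\Lambda^{1/2}\Pi\Lambda^{1/2}$. Then
$$W-\widetilde W=\Lambda^{1/2}OBO^\top\Lambda^{1/2}=U(I-N^{-1})U^\top .$$
Inverting $I-A\preceq N\preceq I+A$ gives $\pm(I-N^{-1})\preceq2A$. Hence $\|W-\widetilde W\|_*\le2\operatorname{tr}(GA)$, and Lemma 2 gives
$$\sum_t\eta\|W-\widetilde W\|_F\lesssim S.\tag{3}$$
The exact update is
$$W_+-W=\eta(\Lambda W+W\Lambda-2W^2)-\eta(HW+WH)+(U_+-U)(U_+-U)^\top.$$
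By (1), the last term has Frobenius norm at most $4\delta$. Replacing $W$ by $\widetilde W$ in the first term produces $\eta\Lambda^{1/2}F\Lambda^{1/2}$, with an error of norm at most $8\eta\|W-\widetilde W\|_F$. Now apply (3) and Lemma 2.

(c) By (2), $\Lambda^{1/2}\Xi=\big(\Lambda^{1/2}F-(W-\widetilde W)\Lambda^{1/2}\big)ON^{1/2}$. Insert this into (1), and use (3) and the last sum in Lemma 1. $\square$

### C.3 A Potential for Each Cut

Fix $1\le k\le d$. Let $P$ project onto the first $k$ coordinates, and let $\bar P=I-P$. We call this splitting *cut $k$*. With $Z=P\Pi\bar P$, define
$$\Omega_k=\operatorname{tr}\Big(\Lambda\big[(ZZ^\top)^{1/2}-(Z^\top Z)^{1/2}\big]\Big),\qquad\Omega_0=0.$$
For $s\in[\lambda_{k+1},\lambda_k]$, write $D=\Lambda-sI=D_>-D_<$. Here $D_>=PD\succeq0$ and $D_<=-\bar PD\succeq0$, and both have norm at most $1$.

**Lemma 4.** At every time,
$$\|D_>^{1/2}\Pi D_<^{1/2}\|_F\le\tfrac12\Omega_k,\qquad\sum_{a\le k<b}(\lambda_a-\lambda_b)\Pi_{ab}^2\le\tfrac12\Omega_k.\tag{4}$$
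Moreover,
$$\sum_t\eta\,\Omega_k(t)\lesssim k+S.\tag{5}$$

*Proof.* Rotate $O$ on the right so that $O^\top PO$ is diagonal. Its columns are then $\mu_ju_j+\nu_jv_j$, where $\mu_j,\nu_j\ge0$ and $\mu_j^2+\nu_j^2=1$. The $u_j$ with $\mu_j>0$ are orthonormal in the range of $P$. The $v_j$ with $\nu_j>0$ are orthonormal in the range of $\bar P$. Set the remaining $u_j,v_j$ to zero.

Put $p_j=u_j^\top D_>u_j$ and $q_j=v_j^\top D_<v_j$. Then
$$Z=\sum_j\mu_j\nu_ju_jv_j^\top,\qquad\Omega_k=\sum_j\mu_j\nu_j(p_j+q_j).$$
The first quantity in (4) is at most $\sum_j\mu_j\nu_j\sqrt{p_jq_j}$. The second equals $\sum_j\mu_j^2\nu_j^2(p_j+q_j)$. This proves (4).

For (5), consider the potential
$$\Phi(X)=\|PX\|_*-\|\bar PX\|_*.$$
It is $2$-Lipschitz in the nuclear norm. On orthonormal frames it depends only on the range. There it equals $\sum_j(\mu_j-\nu_j)$ and lies in $[-d,-d+2k]$, since at most $k$ of the $\mu_j$ are nonzero. We estimate its two terms at $O+\eta\Theta$, writing $e_j$ for the standard basis of $\mathbb R^d$.

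*Upper rows.* From $\Theta=DO-OO^\top DO$ we get
$$u_j^\top\Theta e_j=\mu_jp_j-\mu_j(\mu_j^2p_j-\nu_j^2q_j)=\mu_j\nu_j^2(p_j+q_j).$$
Pairing with the contraction $\sum_ju_je_j^\top$ gives
$$\|P(O+\eta\Theta)\|_*\ge\|PO\|_*+\eta\sum_j\mu_j\nu_j^2(p_j+q_j).\tag{6}$$

*Lower rows.* Let $Y=\bar PO$, $x_j=(I-YY^\top)D_<v_j$ and $y_j=O^\top D_>Oe_j$. Then
$$\bar P\Theta=-\sum_j\nu_j(x_je_j^\top+v_jy_j^\top),\tag{7}$$
and
$$v_j^\top x_j=\mu_j^2q_j,\qquad e_j^\top y_j=\mu_j^2p_j,\qquad\|x_j\|^2\le q_j,\qquad\|y_j\|^2\le\mu_j^2p_j.$$
By (7),
$$\bar P(O+\eta\Theta)=\sum_j\nu_j\big[(v_j-\eta x_j)(e_j-\eta y_j)^\top-\eta^2x_jy_j^\top\big].$$
Apply $\|xy^\top\|_*\le\frac12(\|x\|^2+\|y\|^2)$ to each term. With $\Gamma=\sum_j\nu_j\mu_j^2(p_j+q_j)$, this gives
$$\|\bar P(O+\eta\Theta)\|_*\le\|\bar PO\|_*-\eta\Gamma+\eta^2\sum_j\nu_j(\|x_j\|^2+\|y_j\|^2).$$
Since $\nu_j\le\nu_j\mu_j^2+\nu_j^2$, the last sum is at most $\Gamma+\sum_j\nu_j^2\|x_j\|^2$. By (7) again,
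$$\sum_j\nu_j^2\|x_j\|^2\le2\|\Theta\|_F^2+2\sum_j\nu_j^2\|y_j\|^2\le2\|\Theta\|_F^2+2\Gamma.$$
Therefore
$$\|\bar P(O+\eta\Theta)\|_*\le\|\bar PO\|_*-\eta(1-3\eta)\Gamma+2\eta^2\|\Theta\|_F^2.\tag{8}$$

Subtract (8) from (6), and use $\mu_j+\nu_j\ge1$ and Lemma 3(a). For an absolute constant $C$,
$$\Phi(O_{t+1})-\Phi(O_t)\ge\tfrac\eta2\,\Omega_k(t)-C\delta_t.$$
Summing over $t$ and applying Lemma 2 proves (5). $\square$

### C.4 Separated Blocks

**Lemma 5.** Let $\gamma>0$ and $s>0$. Suppose the nonempty index sets $\mathcal I,\mathcal J$ satisfy
$$\gamma/3\le\lambda_a-s\le5\gamma\quad(a\in\mathcal I),\qquad\gamma/3\le s-\lambda_b\le5\gamma\quad(b\in\mathcal J).$$
With $k=\#\{a:\lambda_a>s\}$,
$$\|F_{\mathcal I\mathcal J}\|_F\lesssim\Omega_k+\Omega_{\min\mathcal I-1}+\Omega_{\max\mathcal J},$$
where the last term is omitted if $s\le10\gamma$. Also, $|F_{aa}|\le\Omega_{a-1}+\Omega_a$ for $a\le d$.

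*Proof.* Since $\Pi^2=\Pi$, we have $F=D\Pi+\Pi D-2\Pi D\Pi$ with $D=\Lambda-sI$. By (4), $\|\Pi_{\mathcal I\mathcal J}\|_F\lesssim\Omega_k/\gamma$. So the first two terms contribute $O(\Omega_k)$. In the third term, split the inner summation index $c$ into three classes.

For the class $\mathcal C=\{c:0<D_{cc}\le10\gamma\}$, (4) gives
$$\|\Pi_{\mathcal I\mathcal C}D_{\mathcal C\mathcal C}\Pi_{\mathcal C\mathcal J}\|_F\le\sqrt{10\gamma}\,\|D_{\mathcal C\mathcal C}^{1/2}\Pi_{\mathcal C\mathcal J}\|_F\le\sqrt{30}\,\|D_>^{1/2}\Pi D_<^{1/2}\|_F\lesssim\Omega_k.$$
The class $-10\gamma\le D_{cc}\le0$ is symmetric.

For the remaining indices, $|D_{cc}|\le2|\lambda_c-\lambda_a|$ whenever $a\in\mathcal I\cup\mathcal J$. Their contribution to $(\Pi D\Pi)_{\mathcal I\mathcal J}$ therefore has norm at most
$$\frac12\sum_{|D_{cc}|>10\gamma}\ \sum_{a\in\mathcal I\cup\mathcal J}|D_{cc}|\Pi_{ac}^2\le\sum_{|D_{cc}|>10\gamma}\ \sum_{a\in\mathcal I\cup\mathcal J}|\lambda_c-\lambda_a|\Pi_{ac}^2.$$
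Pairs with $D_{cc}>10\gamma$ cross cut $\min\mathcal I-1$. Pairs with $D_{cc}<-10\gamma$ cross cut $\max\mathcal J$. The latter exist only if $s>10\gamma$, in which case $\max\mathcal J\le d$. The second inequality in (4) bounds both sums.

The same inequality, applied to $F_{aa}=2\sum_c(\lambda_a-\lambda_c)\Pi_{ac}^2$, gives the last claim. $\square$

### C.5 Proof of Theorem 1

**Step 1: Covering by blocks.** For each integer $\ell$ for which $\mathcal S_\ell=\{a\le d:2^\ell\le\bar\sigma_a<2^{\ell+1}\}$ is nonempty, let $n_\ell=\#\{a\le d:\bar\sigma_a\ge2^{\ell-1}\}$. The *blocks of level $\ell$* are the following.

1. The diagonal entries $(a,a)$ with $a\in\mathcal S_\ell$.
2. The pairs $(\mathcal I,\mathcal J)$ given by Lemma 7 for the points $\bar\sigma_a\in[2^{\ell-1},2^{\ell+1})$. Here we let $x$ be the midpoint of the gap between the two sets, and $\gamma$ half its width.
3. The pair $\mathcal I=\mathcal S_\ell$, $\mathcal J=\{b\le d:\bar\sigma_b<2^{\ell-1}\}$, if $\mathcal J\ne\emptyset$. Here we let $\gamma=2^{\ell-2}$ and $x=3\gamma$.

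There are $O(n_\ell)$ blocks of level $\ell$. Over all levels, the blocks and their transposes cover $\{1,\dots,d\}^2$.

In cases 2 and 3, $\gamma\le|\bar\sigma_a-x|\le5\gamma$ on $\mathcal I\cup\mathcal J$. By the derivative bound in Lemma 1, Lemma 5 applies at every time with $s=m_t(x)$. In case 3 we have $s\le3\gamma$, so its last term is omitted. In all three cases, the cuts used are independent of $t$ and at most $n_\ell$. By (5), each block of level $\ell$ satisfies
$$\sum_t\eta\|(F_t)_{\mathcal I\mathcal J}\|_F\lesssim n_\ell+S.\tag{9}$$

**Step 2: Function space.** For a sequence of matrices $X=(X_t)$, define the norms
$$[X]_1=\sum_t\|X_t\|_F,\qquad[X]_2=\Big(\sum_{a,b}\Big(\sum_t|(X_t)_{ab}|\Big)^2\Big)^{1/2}.$$
We must show that $[W_+-W]_p^p\lesssim Q_p:=\sum_kk^p\bar\sigma_k^p$ for $p=1,2$.

Minkowski's inequality gives $[X]_2\le[X]_1$. Hence $[X]_p^p\le\sum_{\rm blocks}[X_{\rm block}]_1^p$ for any covering by blocks. By (9),
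$$[\eta\Lambda^{1/2}F\Lambda^{1/2}]_p^p\lesssim\sum_\ell2^{p\ell}n_\ell(n_\ell+S)^p\lesssim\sum_\ell2^{p\ell}\sum_{k\le n_\ell}(k^p+S^p)\lesssim\sum_k\bar\sigma_k^p(k^p+S^p).\tag{10}$$
The last step sums a geometric series, since $k\le n_\ell$ means $2^\ell\le2\bar\sigma_k$.

The right side of (10) is at most $Q_p+S^{p+1}$. Splitting the sum $S$ after $n$ terms gives $S\le n+Q_1/n$ and $S\le n+(Q_2/n)^{1/2}$. Taking $n=\lceil Q_p^{1/(p+1)}\rceil$ shows that $S^{p+1}\lesssim Q_p$.

Two terms of Lemma 3(b) remain. First, $[R]_p^p\lesssim S^p\lesssim Q_p$. Second, row $a$ of $\eta HW$ has norm at most $2\eta H_{aa}\sqrt{\lambda_a}$, whose sum over $t$ is at most $2\sqrt\alpha$. Covering by rows gives $[\eta HW]_p^p\le d(2\sqrt\alpha)^p$. This is $O(Q_p)$, because $d\alpha\le Q_2$ and $2d\sqrt\alpha\le1+d^2\alpha\le3Q_1$. The first two bounds of the theorem follow.

**Step 3: Parameter space.** We use Lemma 3(c). For the first $d$ columns of $\Lambda^{1/2}F$, repeat (10) with $p=1$ and weight $2^{\ell/2}$. Their total contribution is $O(\sum_k\sqrt{\bar\sigma_k}(k+S))$.

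For the last $d$ columns, fix $t$ and apply Lemma 5 to each nonempty $\mathcal I=\{a:2^\ell\le\lambda_a<2^{\ell+1}\}$, with $\mathcal J=\{d+1,\dots,2d\}$ and $s=\gamma=2^{\ell-1}$. Every cut $k\ge1$ that is used satisfies $\bar\sigma_k\ge2^{\ell-1}$. These columns therefore have Frobenius norm
$$\lesssim\sum_k\Omega_k\sum_{\ell:\,2^{\ell-1}\le\bar\sigma_k}2^{\ell/2}\lesssim\sum_k\sqrt{\bar\sigma_k}\,\Omega_k.$$
By (5), their total contribution is also $O(\sum_k\sqrt{\bar\sigma_k}(k+S))$.

Finally, $S$ and $d\sqrt\alpha$ are each at most $\sum_k\sqrt{\bar\sigma_k}$, and $(\sum_k\sqrt{\bar\sigma_k})^2\le2\sum_kk\sqrt{\bar\sigma_k}$. This proves the third bound. $\square$

## Appendix D. Proofs for the Lower Bounds

### D.1 A Chain of Saddles

Take $d=r'=r$ and $M$ diagonal. GD acts on symmetric matrices by
$$\mathcal G(W)=(I+\eta(M-W))\,W\,(I+\eta(M-W)).$$
Let $E_{ab}=e_ae_b^\top$, and define
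$$W^{i,j}=\sum_{a<i}\sigma_aE_{aa}+\sigma_jE_{jj}\qquad(1\le i\le j\le r).$$
Order these matrices by increasing $i$ and, for fixed $i$, by decreasing $j$.

**Lemma 6.** For every $\zeta>0$ there is $W_0\succ0$ with $\|W_0\|<\zeta$ whose orbit passes, in this order, at distance less than $\zeta$ from every $W^{i,j}$.

*Proof.* **Step 1: Rank-one orbits.** For $W=uu^\top$, the update is $u_i\mapsto(1+\eta(\sigma_i-\|u\|^2))u_i$. Let $j$ be the first index with $u_j\ne0$, and suppose $\|u\|^2\le\sigma_j$. This inequality persists, since $y\mapsto y(1+\eta(\sigma_j-y))^2$ increases on $[0,\sigma_j]$. Thus $|u_j|$ is nondecreasing and bounded, which forces $\|u\|^2\to\sigma_j$. The other coordinates then decay, and $uu^\top\to\sigma_jE_{jj}$.

Start with a small nonzero multiple of $e_r$. Its orbit comes within $\zeta$ of $W^{1,r}$ at a finite time. Add to the initial vector a nonzero multiple of $e_{r-1}$, small enough to preserve that visit. The new orbit converges to $W^{1,r-1}$. Continuing in this way, we obtain $u$ with $\|u\|^2<\min(\zeta,\sigma_r)$ whose orbit visits $W^{1,r},\dots,W^{1,1}$ and converges to $W^\circ=\sigma_1E_{11}$. This proves the lemma for $r=1$.

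**Step 2: The first saddle.** Put $\theta=\eta\sigma_1$. For $0\preceq W\preceq\sigma_1I$, the derivative $D\mathcal G(W)$ differs from the identity by at most $4\theta+3\theta^2<1$. So $\mathcal G$ is a local diffeomorphism along the orbit above and at $W^\circ$. At $W^\circ$, the eigenvalues of the derivative are
$$1-2\eta\sigma_1,\qquad1-\eta(\sigma_1-\sigma_b),\qquad(1+\eta\sigma_a)(1+\eta\sigma_b)\qquad(a,b\ge2).$$
None has modulus $1$, so Lemma 8 applies.

**Step 3: Induction on $r$.** Matrices of the form $\sigma_1\oplus W'$ are preserved by $\mathcal G$. Their second block follows GD for the target $\operatorname{diag}(\sigma_2,\dots,\sigma_r)$. By induction, there is an arbitrarily small $W'\succ0$ such that the orbit of $W^{\rm out}=\sigma_1\oplus W'$ makes all the visits with $i\ge2$. Zero is a repelling fixed point of the smaller system. So the local backward orbit of $W^{\rm out}$ stays near $W^\circ$ and converges to it.

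Choose $\tau$ later than the visits of Step 1, and so large that the forward orbit of $W^{\rm in}=\mathcal G^\tau(uu^\top)$ stays near $W^\circ$. In the coordinates of Lemma 8, $W^{\rm in}=(x,0)$ and $W^{\rm out}=(0,y)$. The points $(x,L_u^{-n}y)$ converge to $W^{\rm in}$. They stay near $W^\circ$ for $n$ steps and then reach $(L_s^nx,y)$, which converges to $W^{\rm out}$.

Since $\mathcal G^\tau$ is a local diffeomorphism at $uu^\top$, there are symmetric matrices $X_n\to uu^\top$ with $\mathcal G^{\tau+n}(X_n)\to W^{\rm out}$. For large $n$, the orbit of $X_n$ makes all the required visits. Its first $\tau+n$ iterates have norm at most $2\sigma_1$, so each of these steps is a congruence by an invertible matrix. As $W^{\rm out}\succ0$, we conclude that $X_n\succ0$ for large $n$. $\square$

### D.2 Proof of Theorem 2

Take $U_0=W_0^{1/2}$ from Lemma 6 and pad it with zeros to size $d\times r'$. The visits are strict inequalities at finitely many times, so they hold on an open set of initial points.

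Let $J_k=\sigma_kE_{kk}-\sigma_{k+1}E_{k+1,k+1}$ for $k<r$, and $J_r=\sigma_rE_{rr}$. Among the consecutive differences of the list $0,W^{1,r},\dots,W^{r,r}$, the matrix $J_k$ occurs once for each $i\le k$, and no other matrix occurs. We have $\|J_k\|_F^2=\sigma_k^2+\sigma_{k+1}^2$, where $\sigma_{r+1}=0$, and $\langle J_{k-1},J_k\rangle=-\sigma_k^2$. Matrices with non-adjacent indices are orthogonal.

Apply Proposition 1 at time $0$ and the times of the visits. As $\zeta\to0$, its right side tends to
$$\sum_k\big(k^2+(k-1)^2+2k(k-1)\big)\sigma_k^2=\sum_k(2k-1)^2\sigma_k^2.$$

Each displacement $J_k$ has Frobenius norm at least $\sigma_k$. During it, the norm of row $k$ of $U$ changes from $o(1)$ to $\sqrt{\sigma_k}+o(1)$. Summing over the displacements gives both length bounds once $\zeta$ is small enough. $\square$

## Appendix E. Auxiliary Lemmas

**Lemma 7 (Well-separated pairs; Callahan and Kosaraju, 1995).** Any set of $n$ real numbers has $O(n)$ pairs $(\mathcal I,\mathcal J)$ of nonempty subsets with two properties. The gap $\min\mathcal I-\max\mathcal J$ is positive and at least the diameter of each subset. Any two points $x>y$ of the set satisfy $(x,y)\in\mathcal I\times\mathcal J$ for some pair.

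**Lemma 8 (Hartman–Grobman; see Palis and de Melo, 1982, Chapter 2).** Suppose a $C^1$ local diffeomorphism has a fixed point at which no eigenvalue of its derivative has modulus $1$. Near that point, it is topologically conjugate to a linear map $(x,y)\mapsto(L_sx,L_uy)$, where $\|L_s\|<1$ and $\|L_u^{-1}\|<1$ in suitable norms.
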